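# Layered Stein Points: The Optimal Rate for Extensible Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Points approximate a distribution on $\mathbb R^d$, known up to normalisation, by the equally weighted initial segments of one deterministic sequence. Chen et al. (2018) bounded the kernel Stein discrepancy of the first $n$ points by $O(\sqrt{\log(n)/n})$. We determine the best rate that such a sequence can have. For the inverse multiquadric and inverse log kernels, and distantly dissipative targets with a Lipschitz, analytic score, this rate is
$$\frac{(\log n)^{3/4}}{n\sqrt{\log\log n}}$$
in every dimension. A new deterministic selection rule attains it. The matching lower bound holds for all sequences and does not require an analytic score.

## 1 Introduction

Let $P$ be a distribution on $\mathbb R^d$ whose density $p$ is known only through a constant multiple $q$. We seek a sequence $x_1,x_2,\dots$ such that $\frac1n\sum_{i\le n}\delta_{x_i}$ is close to $P$ for every $n$. Such a sequence is *extensible*: a computation based on it can be stopped at any time and resumed later. Accuracy is measured by the kernel Stein discrepancy (KSD) $D_n$ of the first $n$ points.

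Chen et al. (2018) proposed greedy and herding rules for this problem. Their Theorems 1 and 2 give
$$D_n=O\big(\sqrt{\log(n)/n}\big),\tag{1}$$
although some of their experiments converged faster. The guarantees for later variants remain of order $n^{-1/2}$ up to logarithms (Chen et al., 2019; Teymur et al., 2021; Riabiz et al., 2022). Rates near $1/n$ are known for finite-dimensional kernels (Harvey and Samadi, 2014) and for the greedy rule with a particular kernel on the circle (Denktaş, 2026).

The closest result for Stein kernels is Stein Kernel Thinning (Li et al., 2024), which builds on Dwivedi and Mackey (2021). It returns a random point set of prescribed size $n$. For analytic base kernels and inputs with Gaussian tails, Proposition 1 and Theorem 3 of Li et al. bound its KSD by $O((\log n)^{d+3/2+\epsilon}/n)$, plus the KSD of the best reweighting of the input. The lower bounds that we know of are of order $1/n$ (Owen, 2016; Phillips and Tai, 2020).

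**Our Contribution.** Write
$$\Lambda(n)=(\log n)^{3/4}(\log\log n)^{-1/2}.$$
For the targets and kernels of Section 2.2 we prove three results.

- A deterministic extensible sequence, *Layered Stein Points*, has $D_n\le C\Lambda(n)/n$ for all $n\ge3$.
- Every sequence has $D_n\ge c\Lambda(n)/n$ for infinitely many $n$. Thus the rate is optimal, and $O(1/n)$ is impossible.
- The approximate greedy condition under which (1) was proved does not guarantee the optimal rate, for any positive tolerance.

**Outline.** Section 2 fixes the setting, Section 3 describes the construction, and Section 4 states the theorems. Section 5 discusses their limits. The proofs are in the Supplement.

## 2 Background

### 2.1 Kernel Stein Discrepancy

Let $b=\nabla\log p$ be the score and let $\mathcal K$ be the reproducing kernel Hilbert space of a base kernel $k$. The Langevin Stein operator acts on $f\in\mathcal K^d$ by $\mathcal T_Pf=\nabla\cdot f+b\cdot f$. The feature map
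$$\varphi(x)=b(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal K^d$$
satisfies $\langle f,\varphi(x)\rangle=\mathcal T_Pf(x)$, and the Stein kernel is $k_0(x,y)=\langle\varphi(x),\varphi(y)\rangle$. For a signed measure $\mu$ put
$$\|\mu\|=\Big\|\int\varphi\,d\mu\Big\|=\sup_{\|f\|\le1}\int\mathcal T_Pf\,d\mu .$$
Under the assumptions below, integration by parts gives $\|P\|=0$. The KSD (see Gorham and Mackey, 2017) is
$$D_n=\frac1n\Big\|\sum_{i\le n}\delta_{x_i}\Big\|=\Big(\frac1{n^2}\sum_{i,j\le n}k_0(x_i,x_j)\Big)^{1/2}.$$
For finitely supported $\mu$, we write $|\mu|_{\rm TV}$ for the sum of its absolute weights.

### 2.2 Targets and Kernels

As in Chen et al. (2018), $\mathcal P$ is the class of distributions with Lipschitz score that are distantly dissipative:
$$\langle b(x)-b(y),x-y\rangle\le-\kappa|x-y|^2+C\quad\text{for some }\kappa>0,\ C\ge0 .$$

**Definition 1 (Analytic score).** $P$ has an *analytic score* if $b$ extends holomorphically to a tube $\{z\in\mathbb C^d:|\operatorname{Im}z|<a\}$, $a>0$, on which $|b(z)|\le C(1+|z|)$.

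Examples in $\mathcal P$ include Gaussians, finite Gaussian mixtures with a common covariance, and logistic regression posteriors with a Gaussian prior. In each case $b$ is a negative definite linear map plus a function that is bounded and holomorphic on a tube.

**Definition 2 (Admissible kernel).** A kernel $k(x,y)=\Phi(x-y)$ is *admissible* if $\Phi(x)=\int e^{i\xi\cdot x}S(\xi)\,d\xi$ for an even function $S$ and, for some $a,C>0$,
$$S(\xi)\ge ae^{-|\xi|/a},\qquad\int e^{2a|\xi|}S(\xi)\,d\xi<\infty,\qquad|\nabla^2\Phi(x)|\le C|x|^{-2}.$$

The inverse multiquadric (IMQ) kernel $(\alpha+|x-y|^2)^\beta$ and the inverse log kernel $(\alpha+\log(1+|x-y|^2))^\beta$ are admissible for all $\alpha>0$ and $\beta<0$ (Section A.1).

Throughout, $c$ and $C$ are positive constants that depend only on $P$ and $k$ and may change between occurrences. We measure depth in the tail of $P$ by
$$U(x)=\log\frac{q(0)}{q(x)},\qquad V(x)=\sqrt{\max(U(x),1)} .$$

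## 3 Methods

We divide space into layers according to $V$ and visit each layer at its own frequency. The error from a rarely visited layer changes slowly, so the next layer inwards can cancel it. Only the effect of one point per layer remains.

We construct a block of $N$ points, for $N$ at least a constant $N_0$. *Layered Stein Points* are the concatenation of the blocks of lengths $N_0,N_0^2,N_0^4,\dots$

### 3.1 Layers and Schedule

Set
$$R=\sqrt{\log N},\qquad\gamma=\frac1{2d+2},\qquad w=c_0\log R,\qquad h=N^{-2},$$
where $c_0>0$ is fixed in Lemma 2. Let $v_0=0$ and $v_j=R^\gamma+(j-1)w$ for $j\ge1$. Let $J$ be the largest index with $v_J\le2R$, so that $J\asymp R/w$. Define
$$Y=\{y\in h\mathbb Z^d:V(y)\le v_{J+1}\},\qquad A_j=\{y\in Y:v_j-1\le V(y)\le v_{j+1}+1\}.$$
Let $Q$ be the probability measure on $Y$ with weights proportional to $q$.

Put $T_0=1$. For $1\le j\le J$ let $T_j$ be the power of two in $[e^{v_j^2},2e^{v_j^2})$. These periods increase strictly, and $T:=T_J$ lies in $[N,2N^4]$.

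List the atoms of $Q$ in decreasing order of $V$. Cut the list at cumulative masses $1/T_J,\dots,1/T_1$, splitting atoms where necessary. This gives $Q=Q_J+\dots+Q_0$, where $Q_J$ has mass $1/T_J$ and $Q_j$ has mass $1/T_j-1/T_{j+1}$ for $j<J$.

The *level* of a time $n\in\{1,\dots,T\}$ is the largest $j\le J$ such that $T_j$ divides $n$. A *$j$-slot* is an interval between consecutive multiples of $T_j$. For a path $E(t)$, $t\in[0,T]$, let $I_jE$ be its piecewise linear interpolant at the multiples of $T_j$.

Two maps carry a point $x\in A_j$, $j\ge1$, into the next layer inwards.

- $\pi_jx$ is a nearest point to $x$ in $\{y\in Y:|V(y)-v_j+w/2|\le1\}$.
- $\sigma_jx$ is a signed measure of mass one on $Z_j(x)=\{y\in h\mathbb Z^d:|y-\pi_jx|\le1\}$. It is obtained by the ridge regression in Lemma 2, which makes $\|\delta_x-\sigma_jx\|$ very small.

Both maps extend linearly to signed measures on $A_j$ and preserve total mass.

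### 3.2 Layered Algorithm

Let $X_j(t)$ be the sum of $\delta_{x_n}$ over the times $n\le t$ of level $j$. For $j=J,J-1,\dots,0$, perform the following steps.

1. **Targets.** If $j=J$, put $\nu_T=TQ_J$. If $j<J$, then for each $(j+1)$-slot let $\Delta$ be the increment of $E_{j+1}$ across it, and give every time $n$ of level $j$ in that slot the target
$$\nu_n=\frac{T_{j+1}Q_j-\sigma_{j+1}\Delta}{T_{j+1}/T_j-1}.\tag{2}$$

2. **Rounding.** Let $M_j(t)$ be the sum of $\delta_{x_n}-\nu_n$ over the times $n\le t$ of level $j$. Using Lemma 4 if $j\ge1$ and Lemma 5 if $j=0$, choose $x_n\in\operatorname{supp}\nu_n$ so that, for all $t$,
$$\|(1-\sigma_j)M_j(t)\|\le1/R\quad(j\ge1),\qquad\|M_0(t)\|\le R.\tag{3}$$

3. **Residual.** Omitting the last two terms when $j=J$, define
$$E_j(t)=X_j(t)-tQ_j+\sigma_{j+1}I_{j+1}E_{j+1}(t)+\pi_{j+1}(E_{j+1}-I_{j+1}E_{j+1})(t).\tag{4}$$

The block consists of $x_1,\dots,x_N$. The algorithm accesses $P$ through values of $q$ and $b$. For fixed $P$ and $k$ its cost is polynomial in the number of points (Section B).

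### 3.3 Other Algorithms

The rounding step uses established techniques: the linear dependence method of Bárány and Grinberg (1981), the pigeonhole grouping of Beck (1981, 2017), and the halving argument of Lovász et al. (1986). Harvey and Samadi (2014) applied vector balancing to herding. Passing a rounding error on for later cancellation is the principle of sigma-delta quantisation (Daubechies and DeVore, 2003). The new ingredient is the cancellation between layers, which removes $d$ from the exponent of the logarithm.

Rules with freely chosen weights can converge much faster than $1/n$ (Li et al., 2024; Karvonen and Santin, 2026). They solve a different problem, since the weights are recomputed when $n$ changes.

## 4 Theoretical Results

### 4.1 Discrepancy Control

The upper bound is proved in Section A.2.

**Theorem 1 (Layered Stein Point Convergence).** *Suppose $P\in\mathcal P$ has an analytic score and $k$ is admissible. For suitable constants $c_0$ and $N_0$, Layered Stein Points are well defined and satisfy*
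$$D_n\le C\,\frac{(\log n)^{3/4}}{n\sqrt{\log\log n}}\qquad\text{for all }n\ge3 .$$

Each of the $J\asymp R/\log R$ layers leaves an error of size $O(R)$. These errors are almost orthogonal, so their sum has size $O(R\sqrt J)=O(\Lambda(N))$.

### 4.2 Limits on Discrepancy Control

The next result, proved in Section A.3, shows that no sequence avoids such errors. Its proof uses nested time intervals, an idea from the theory of irregularities of distribution (Schmidt, 1972; Tijdeman and Wagner, 1980).

**Theorem 2 (Lower Bound for Every Sequence).** *Suppose $P\in\mathcal P$ and $k$ is admissible. For all sufficiently large $N$ and all $x_1,\dots,x_N\in\mathbb R^d$,*
$$\max_{n\le N}nD_n\ge c\,\Lambda(N).$$
*Consequently every infinite sequence has $D_n\ge c\Lambda(n)/n$ for infinitely many $n$.*

This bound holds for each fixed target, including the standard Gaussian. It applies in particular to Stein Greedy and Stein Herding.

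Theorem 2 of Chen et al. (2018), without truncation, concerns sequences satisfying
$$\frac{k_0(x_n,x_n)}2+\sum_{i<n}k_0(x_i,x_n)\le\frac\delta2+\min_x\Big\{\frac{k_0(x,x)}2+\sum_{i<n}k_0(x_i,x)\Big\}.\tag{5}$$
The last result, proved in Section A.4, shows that the optimal rate cannot be deduced from (5) when $\delta>0$.

**Theorem 3 (Approximate Greedy Selection Can Be Suboptimal).** *Under the assumptions of Theorem 1, for every $\delta>0$ there are $c_\delta>0$ and a sequence satisfying (5) such that $\max_{n\le N}nD_n\ge c_\delta\log N$ for all large $N$.*

## 5 Conclusion

Theorems 1 and 2 determine, up to constants, the optimal KSD rate of an equally weighted extensible sequence for admissible kernels and targets in $\mathcal P$ with an analytic score.

The bound (1) covers a larger class of kernels and targets, and we do not prove a faster upper bound for the original greedy and herding rules. Our constants depend on $d$, as does the degree of the polynomial cost, so the construction is not intended as a practical sampler. It remains open whether a cheap rule attains the optimal rate, and whether that rate changes when the score is only Lipschitz.

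## References

- Bárány, I. and Grinberg, V. S. (1981). On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* 41.
- Beck, J. (1981). Balancing families of integer sequences. *Combinatorica* 1.
- Beck, J. (2017). A discrepancy problem: balancing infinite dimensional vectors. In *Number Theory – Diophantine Problems, Uniform Distribution and Applications*. Springer.
- Chen, W. Y., Mackey, L., Gorham, J., Briol, F.-X. and Oates, C. J. (2018). Stein points. *ICML*. arXiv:1803.10161.
- Chen, W. Y., Barp, A., Briol, F.-X., Gorham, J., Girolami, M., Mackey, L. and Oates, C. J. (2019). Stein point Markov chain Monte Carlo. *ICML*.
- Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.* 158.
- Denktaş, K. B. (2026). Logarithmic growth of Bernoulli energy for greedy sequences on the circle. arXiv:2612.03754.
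- Dwivedi, R. and Mackey, L. (2021). Kernel thinning. arXiv:2105.05842.
- Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. *ICML*.
- Harvey, N. and Samadi, S. (2014). Near-optimal herding. *COLT*.
- Karvonen, T. and Santin, G. (2026). Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488.
- Li, L., Dwivedi, R. and Mackey, L. (2024). Debiased distribution compression. *ICML*. arXiv:2404.12290.
- Lovász, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* 7.
- Owen, A. B. (2016). A constraint on extensible quadrature rules. *Numer. Math.* 132.
- Phillips, J. M. and Tai, W. M. (2020). Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.* 63.
- Riabiz, M., Chen, W. Y., Cockayne, J., Swietach, P., Niederer, S. A., Mackey, L. and Oates, C. J. (2022). Optimal thinning of MCMC output. *J. R. Stat. Soc. B* 84.
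- Schmidt, W. M. (1972). Irregularities of distribution VII. *Acta Arith.* 21.
- Teymur, O., Gorham, J., Riabiz, M. and Oates, C. J. (2021). Optimal quantisation of probability measures using maximum mean discrepancy. *AISTATS*.
- Tijdeman, R. and Wagner, G. (1980). A sequence has almost nowhere small discrepancy. *Monatsh. Math.* 90.

# Supplement

Section A contains the proofs and Section B accounts for the cost. Inequalities involving $N$ are asserted for all sufficiently large $N$.

## A Proofs of the Theoretical Results

### A.1 Preliminary Estimates

**The two kernels are admissible.** Use the identity $u^\beta=\Gamma(-\beta)^{-1}\int_0^\infty t^{-\beta-1}e^{-tu}dt$. It expresses the IMQ kernel as a mixture of Gaussians, and the inverse log kernel as a mixture of the functions $(1+|x|^2)^{-s}$, $s>0$. In both cases
$$\Phi(x)=\int_0^\infty e^{-t|x|^2}m(t)\,dt,\qquad S(\xi)=\int_0^\infty(4\pi t)^{-d/2}e^{-|\xi|^2/(4t)}m(t)\,dt,$$
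where $m\ge0$ is integrable and $m(t)\ge ce^{-Ct}$ for $t\ge1$.

Restricting to $t\in[1+|\xi|,2+|\xi|]$ gives the lower bound on $S$. The Fourier transform $\Phi$ of $S$ is analytic at the origin, so $S$ has an exponential moment. Finally, $|\nabla^2e^{-t|x|^2}|\le C|x|^{-2}$ uniformly in $t$.

**Smoothness.** Each $f\in\mathcal K$ has the form $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$, with $\|f\|^2=\int|\hat f|^2/S$. By Cauchy–Schwarz, $f$ extends holomorphically to a fixed tube, where it is bounded by $C\|f\|$. Cauchy's estimates bound its derivatives on a smaller tube.

We also have $\|\varphi(x)\|^2=\Phi(0)|b(x)|^2-\operatorname{tr}\nabla^2\Phi(0)$. For $P\in\mathcal P$, the score satisfies $|b(x)|\le C(1+|x|)$, and $-b(x)\cdot x\ge c|x|^2$ outside a fixed ball. Therefore
$$\|\varphi(x)\|\asymp1+|x|,\qquad\|\varphi(x)-\varphi(y)\|\le C(1+|x|)|x-y|.\tag{6}$$
If the score is analytic, then $\mathcal T_Pf$ is holomorphic on a fixed tube, and there
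$$|\nabla^r\mathcal T_Pf(z)|\le C(1+|z|)\|f\|,\qquad r=0,1,2.\tag{7}$$

**Geometry.** Integrating $\nabla U=-b$ along rays gives $c|x|^2-C\le U(x)\le C(1+|x|^2)$. Hence $V\asymp1+|x|$. Since $\nabla V=-b/(2V)$ where $U>1$, the function $V$ is Lipschitz. Outside a fixed ball it increases along rays at rate at least $c$.

### A.2 Proof of Theorem 1: Layered Stein Point Convergence

We first construct $\sigma_j$ and show that the rounding step is possible. We then identify the residuals and sum their contributions.

#### A.2.1 Moving between layers

**Lemma 1 (Layer Geometry).** *We have $\|Q\|\le1/N$, and each $Q_j$ is supported on $A_j$. For $j\ge1$ and $x\in A_j$,*
$$|x-\pi_jx|\le Cw,\qquad Z_j(x)\subset A_{j-1},\qquad T_jQ_{j-1}(y)\ge h^de^{R^\gamma}\quad\text{for }y\in Z_j(x).$$
*The constant $C$ does not depend on $c_0$.*

*Proof.* The set $Y$ lies in a ball of radius $CR$, on which $|b|\le CR$. The cubes $y+[0,h)^d$, $y\in Y$, cover $\{V\le2R-1\}$. The integral of $1+|x|$ under $P$ outside that set is at most $N^{-3}$. Thus
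$$Q(y)=(1+O(Rh))\,P(y+[0,h)^d)\asymp h^de^{-U(y)}.$$
By (6), $\|Q\|=\|Q-P\|\le CR^2h+CN^{-3}\le1/N$.

For $1\le j\le J$ we have $v_j\ge R^\gamma$, and so
$$Q(V\ge v_j+1)\le CR^de^{-(v_j+1)^2}\le\frac1{T_j}\le ce^{-(v_j-1/4)^2}\le Q(V\ge v_j-1).$$
The last inequality uses a ball of small fixed radius about a point where $V=v_j-1/2$. It follows that $Q_j$ is supported on $A_j$ and agrees with $Q$ on $\{v_j+1\le V<v_{j+1}-1\}$.

Moving from $x$ towards the origin, we reach $V=v_j-w/2$ within distance $Cw$. Rounding to the lattice gives $|x-\pi_jx|\le Cw$. On $Z_j(x)$ we have $v_j-3w/4\le V\le v_j-w/4$. Hence $Q_{j-1}=Q$ there, and
$$T_jQ(y)\ge ch^d\exp\big(v_j^2-(v_j-w/4)^2\big)\ge h^de^{R^\gamma}.\qquad\square$$

**Lemma 2 (Extrapolation).** *If $c_0$ is small enough, then for each $j\ge1$ and $x\in A_j$ there is a signed measure $\sigma_jx$ of mass one on $Z_j(x)$ with*
$$|(\sigma_jx)(y)|\le h^d\exp(2R^{\gamma/2}),\qquad\|\delta_x-\sigma_jx\|\le\varepsilon:=\exp(-R^{\gamma/5}).$$

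*Proof.* Write $Z=Z_j(x)$ and $\lambda=\exp(-R^{\gamma/2})$. In $\mathcal K^d\oplus\mathbb R$ put $\chi(y)=(\varphi(y),1)$, and write $G(y)=\langle G,\chi(y)\rangle$. Let $G$ solve
$$G+\lambda^{-1}h^d\sum_{y\in Z}G(y)\chi(y)=\chi(x).\tag{8}$$
The solution exists because the operator on the left is the identity plus a positive operator. Taking the inner product with $G$ gives
$$\|G\|^2+\lambda^{-1}h^d\sum_{y\in Z}G(y)^2=G(x)\le CR\|G\|.\tag{9}$$
Hence $\|G\|\le CR$ and $h^d\sum_ZG(y)^2\le C\lambda R^2$.

By (7), we can normalise $g=G(\cdot)/(CR^2)$ so that $|g|\le1$ and $|\nabla g|\le1$ on the part of the tube within distance $R$ of $x$. Suppose $|g|=m$ at a real point within distance $1/2$ of $\pi_jx$. Then $|g|\ge m/2$ on the ball of radius $m/2$ about that point. Counting lattice points in this ball shows that either $m\le Ch$ or $m^{d+2}\le C\lambda$. In both cases
$$m\le m_*:=C\lambda^{1/(d+2)}<1.$$

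Let $e$ be the unit vector from $\pi_jx$ towards $x$, and consider $\zeta\mapsto g(\pi_jx+\zeta e)$. Fix $r>0$ such that $4r$ is smaller than both $1/2$ and the width of the tube. The two-constants theorem, applied in the upper and lower half-discs of radius $4r$, bounds this function by $m_*^c$ on $|\zeta|\le r$.

Now apply Hadamard's three-circles theorem with radii $r,2r,4r$. A bound $u\le1$ on a disc of radius $r$ with real centre gives the bound $\sqrt u$ on its translate by $r$. After at most $Cw$ translations we reach $x$. Thus
$$|g(x)|\le m_*^{\exp(-C_1w)},$$
with $C_1$ independent of $c_0$. Fix $c_0\le\gamma/(4C_1)$, so that $\exp(-C_1w)\ge R^{-\gamma/4}$. Then (9) gives $\|G\|\le\exp(-cR^{\gamma/4})$.

By (8), the measure $\sigma'$ with weights $\lambda^{-1}h^dG(y)$ satisfies $\|\delta_x-\sigma'\|\le\|G\|$, and its mass is within $\|G\|$ of one. Its weights are at most $CR^2h^d/\lambda$ in absolute value. Divide $\sigma'$ by its mass to obtain $\sigma_jx$. The resulting error is at most $CR\|G\|\le\varepsilon$. $\square$

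#### A.2.2 Rounding

**Lemma 3 (Low-Dimensional Approximation).** *For $\rho\ge2$ and $0<\eta\le1/2$, some subspace of $\mathcal K^d$ of dimension at most $C(\rho\log(\rho/\eta))^d$ is within distance $\eta$ of every $\varphi(x)$ with $|x|\le\rho$.*

*Proof.* Cover the ball by $C\rho^d$ cubes of small fixed side. Take the span of the representers of all derivatives of order at most $m$, of each component of $f$, at the centres of these cubes. Its dimension is at most $C\rho^dm^d$.

If a unit vector $f$ is orthogonal to this span, Taylor expansion and Cauchy's estimates give $|f|+|\nabla f|\le C2^{-m}$ on the cubes. Hence $|\langle f,\varphi(x)\rangle|\le C\rho2^{-m}$. Choose $m\asymp\log(\rho/\eta)$. $\square$

In particular, dimension $O(R^{3d})$ suffices to approximate $\varphi(Y)$ to within any fixed negative power of $N$.

**Lemma 4 (Rounding by Linear Dependence; after Bárány and Grinberg).** *Let $\nu_1,\dots,\nu_m$ be probability measures on a finite set. Let $u$ map that set into a Hilbert space, with $\|u\|\le r$ and all values within $\eta$ of a subspace of dimension $D$. Then there are $x_n\in\operatorname{supp}\nu_n$ such that*
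$$\Big\|\sum_{n\le t}\Big(u(x_n)-\int u\,d\nu_n\Big)\Big\|\le2Dr+2m\eta\qquad\text{for all }t\le m.$$

*Proof.* Project $u$ onto the subspace, at a cost of $2m\eta$. Introduce the measures one at a time.

Whenever $D+1$ of the current measures are not point masses, take two atoms from each. The $D+1$ differences of their $u$-values are linearly dependent. Transfer mass within these pairs, according to the dependence, until an atom vanishes. This preserves the sum of the means. Repeat until at most $D$ measures are not point masses.

At the end, let $x_n$ be any remaining atom of the $n$th measure. Supports only shrink. So at most $D$ of the measures held at time $t$ differ from the final $\delta_{x_n}$, and each contributes at most $2r$. $\square$

**Lemma 5 (Rounding in a Ball).** *Let $2\le\rho\le CR$ and $m\le2N^4$. For probability measures $\nu_1,\dots,\nu_m$ on $\{y\in Y:|y|\le\rho\}$, there are $x_n\in\operatorname{supp}\nu_n$ such that*
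$$\Big\|\sum_{n\le t}(\delta_{x_n}-\nu_n)\Big\|\le C(\rho\log R)^{d+1}\qquad\text{for all }t\le m.$$

*Proof.* **Choosing signs.** Consider a list of at most $N^C$ vectors $\varphi(y)-\varphi(y')$ with $|y|,|y'|\le\rho$. We claim that they can be signed so that all partial sums have norm at most $C(\rho\log R)^{d+1}$.

Let $K=\lceil C_2\rho^d(\log R)^{d+1}\rceil$, so that $K\le R^{d+1}$. The subset sums of any $K$ of the vectors have norm at most $CK\rho$. By Lemma 3 they lie within $R^{-3d}/4$ of a subspace of dimension $C(\rho\log R)^d$. They can therefore be covered by $\exp(C\rho^d(\log R)^{d+1})$ sets of diameter $R^{-3d}$, with $C$ independent of $C_2$.

For large $C_2$ there are fewer than $2^K$ covering sets. Subtracting two subset sums in the same set gives a nonempty signed subcollection whose sum has norm at most $R^{-3d}$. Call it a *packet*.

Feed the vectors into a buffer in order, and remove a packet whenever the buffer holds $K$ vectors. Apply Lemma 4 to the uniform measures on the two signs of each packet, in order of removal. Here $r=R^{-3d}$, $D\le CR^{3d}$, and $\eta$ is a sufficiently small power of $N$. The signed packets then have partial sums of norm at most $C$. Give arbitrary signs to the vectors never removed.

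Each initial segment of the list consists of an initial segment of the packets and at most $K$ buffered vectors. Its signed sum has norm at most $C+CK\rho$, which proves the claim.

**Halving.** Since $|Y|\le N^{2d+1}$, we can replace each $\nu_n$ by the uniform measure on a list of $2^L\le N^C$ of its atoms, with repetitions, with total variation error at most $N^{-5}$. The total cost in $\|\cdot\|$ is at most one.

When the lists have length $2^\ell$, pair the entries within each list. Order the corresponding differences $\varphi(y)-\varphi(y')$ by $n$, sign them using the claim, and keep the positively signed member of each pair. The mean of a list changes by $2^{-\ell}$ times the sum of its signed differences. Every partial sum of the means therefore changes by at most $C2^{-\ell}(\rho\log R)^{d+1}$. Summing over $\ell=L,\dots,1$ completes the proof. $\square$

These lemmas give (3) whenever the targets at level $j$ are probability measures on $A_j$.

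- For $j\ge1$, apply Lemma 4 to $u(x)=\varphi(x)-\int\varphi\,d(\sigma_jx)$. We have $\|u\|\le\varepsilon$ and $1+|\sigma_jx|_{\rm TV}\le N$. Lemma 3 with accuracy $N^{-6}$ allows $D\le CR^{3d}$ and $\eta=N^{-5}$. The error is at most $CR^{3d}\varepsilon+4/N\le1/R$.
- For $j=0$, apply Lemma 5 with $\rho=CR^\gamma$. The error is at most $CR^{1/2}(\log R)^{d+1}\le R$.

#### A.2.3 The residuals

**Lemma 6 (Residual Structure).** *For each $j$, the targets at level $j$ are probability measures on $A_j$. The path $E_j$ is supported on $A_j$ and has the following properties.*

1. *$E_j(0)=0$, and $|E_j(t)-M_j(t)|_{\rm TV}\le2$ for all $t$.*
2. *$E_j(t)$ has total mass zero when $t$ is a multiple of $T_j$.*
3. *On each $j$-slot $[t_0,t_0+T_j)$ the path is affine, and at the right endpoint it jumps by $\delta_z$ for some $z\in A_j$. Hence, on that slot,*
$$(E_j-I_jE_j)(t)=-\frac{t-t_0}{T_j}\,\delta_z .$$

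*Proof.* For $j=J$ we have $E_J(t)=\mathbf 1_{\{t=T\}}\delta_{x_T}-(t/T)\nu_T$, and all assertions hold. Suppose they hold for $j+1$.

The increment $\Delta$ in (2) has mass zero. Across a $(j+1)$-slot, $M_{j+1}$ changes by at most 2 in total variation, so $|\Delta|_{\rm TV}\le6$. At any atom $y$ of $\sigma_{j+1}\Delta$, Lemmas 1 and 2 give
$$|(\sigma_{j+1}\Delta)(y)|\le6h^d\exp(2R^{\gamma/2})\le h^de^{R^\gamma}\le T_{j+1}Q_j(y).$$
Thus (2) is nonnegative and supported on $A_j$. It has mass one because $T_{j+1}Q_j$ has mass $T_{j+1}/T_j-1$. The rounding step can therefore be carried out.

Let $t=t_0+u$, where $t_0$ is a multiple of $T_{j+1}$ and $0\le u<T_{j+1}$. Let $\nu$ be the target for this slot, and let $\delta_z$ be the jump of $E_{j+1}$ at its end. Each complete $(j+1)$-slot contains $T_{j+1}/T_j-1$ times of level $j$. Summing (2) gives
$$tQ_j-\sigma_{j+1}I_{j+1}E_{j+1}(t)=\sum_{\substack{n\le t_0\\ \text{level }j}}\nu_n+\Big(\frac u{T_j}-\frac u{T_{j+1}}\Big)\nu .$$
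Substituting into (4), we obtain
$$E_j(t)=M_j(t)+\Big(\Big\lfloor\frac u{T_j}\Big\rfloor-\frac u{T_j}+\frac u{T_{j+1}}\Big)\nu-\frac u{T_{j+1}}\,\delta_{\pi_{j+1}z}.\tag{10}$$
Likewise $E_j(T)=M_j(T)$.

Both coefficients in (10) have absolute value at most one, which proves property 1. The total mass is $\lfloor u/T_j\rfloor-u/T_j$, which proves property 2.

The expression (10) is affine between multiples of $T_j$. At a time $n$ of level $j$ it jumps by $(\delta_{x_n}-\nu)+\nu=\delta_{x_n}$. As $u\uparrow T_{j+1}$, the coefficient of $\nu$ tends to zero, so the jump at the end of the slot is $\delta_{\pi_{j+1}z}$. This proves property 3. $\square$

**Lemma 7 (Almost Orthogonality).** *For $z_j\in A_j$ and $\theta_j\in[0,1]$,*
$$\Big\|\sum_{j=1}^J\theta_j(\delta_{z_j}-\delta_{\pi_jz_j})\Big\|\le CR\sqrt J .$$

*Proof.* Put $d_j=k(z_j,\cdot)-k(\pi_jz_j,\cdot)$. Since $b$ is Lipschitz,
$$\|\varphi(z_j)-\varphi(\pi_jz_j)-b(z_j)d_j\|\le Cw.$$
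These remainders contribute at most $CwJ\le CR$.

The segment from $z_j$ to $\pi_jz_j$ has length at most $Cw$, and $V=v_j+O(w)$ along it. When $|j-l|\ge C$, the $j$th and $l$th segments are therefore at distance at least $cw|j-l|$. The inner product $\langle d_j,d_l\rangle$ is a mixed second difference of $\Phi$ along these segments. The Hessian bound in Definition 2, together with $\|d_j\|\le C$, gives
$$|\langle d_j,d_l\rangle|\le\frac C{1+|j-l|^2}\qquad\text{for all }j,l.$$
As $|b(z_j)|\le CR$, we conclude that $\|\sum_j\theta_jb(z_j)d_j\|^2\le CR^2J$. $\square$

#### A.2.4 Bounding the discrepancy

Summing (4) over $j$ gives the identity
$$\sum_{n\le t}\delta_{x_n}=tQ+E_0(t)+\sum_{j=1}^J(1-\sigma_j)I_jE_j(t)+\sum_{j=1}^J(1-\pi_j)(E_j-I_jE_j)(t).$$
For $t\le N$ we bound the four terms in turn.

- Lemma 1 gives $\|tQ\|\le1$.
- Lemma 6, (3) and (6) give $\|E_0(t)\|\le CR$.
- Lemmas 2 and 6 and (3) give $\|(1-\sigma_j)E_j\|\le1/R+2\varepsilon$ at all times. Linear interpolation preserves this bound, so the third term has norm at most $C$.
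- By Lemmas 6 and 7, the fourth term has norm at most $CR\sqrt J$.

Therefore
$$\max_{t\le N}\Big\|\sum_{n\le t}\delta_{x_n}\Big\|\le\frac{CR^{3/2}}{\sqrt{\log R}}\le C\Lambda(N).$$

Finally, concatenate the blocks of lengths $N_i=N_0^{2^i}$. For large $N$, the function $\Lambda$ is increasing and $3/2\le\Lambda(N^2)/\Lambda(N)\le2$. If the $n$th point lies in block $i\ge1$, then $n>N_{i-1}$ and
$$nD_n\le C\sum_{l\le i}\Lambda(N_l)\le C\Lambda(N_{i-1})\le C\Lambda(n).$$
Enlarging $C$ covers the first block. $\square$

### A.3 Proof of Theorem 2: Lower Bound for Every Sequence

We construct about $R/\log R$ separated test functions, and find one time at which all their partial sums have size at least $cR$. As before $R=\sqrt{\log N}$. The other notation of Section 3 is not used.

#### A.3.1 Test functions

For a small constant $\theta>0$ put
$$\psi(x)=\exp\Big(-\sum_{l=1}^d\big(\cosh(\theta x^{(l)})-1\big)\Big),$$
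where $x^{(l)}$ is the $l$th coordinate. Then $0<\psi\le1$, $\psi(0)=1$, $\nabla\psi(0)=0$, and
$$|\nabla\psi|\le C\psi\,(1+\log(1/\psi)).\tag{11}$$
Since $\psi$ decays doubly exponentially, there is $\omega\asymp\log R$ such that
$$(1+|x|)\big(\psi(x)+|\nabla\psi(x)|\big)\le N^{-2}\qquad\text{for }|x|\ge\omega.\tag{12}$$

**Lemma 8 (Separated Bumps).** *Let $\theta$ be small enough. If $|z_j-z_l|\ge|j-l|$ and $e_1,\dots,e_m\in\mathbb R^d$ are unit vectors, then $\|\sum_{j\le m}e_j\psi(\cdot-z_j)\|\le C\sqrt m$.*

*Proof.* Shifting each contour of integration by $\pm i/\theta$ gives $|\hat\psi(\xi)|\le Ce^{-|\xi|_1/\theta}$. For small $\theta$ it follows that
$$|\hat\psi(\xi)|^2e^{|\xi|/a}\le Ce^{-|\xi|_1}.\tag{13}$$
By the lower bound on $S$, the squared norm is at most
$$C\int\Big|\sum_je_je^{-i\xi\cdot z_j}\Big|^2e^{-|\xi|_1}d\xi\le C\sum_{j,l}\frac1{1+|z_j-z_l|^2}\le Cm.\qquad\square$$

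#### A.3.2 Points in a time window

Let $B=\max_{n\le N}nD_n$. We may assume $B\le R^2$, since otherwise the theorem holds. Then $\|\varphi(x_n)\|\le2B$, and (6) gives $|x_n|\le CR^2$ for all $n\le N$.

For an interval $W\subset\{1,\dots,N\}$ define $F_W(y)=\sum_{n\in W}\psi(x_n-y)$.

**Lemma 9 (Reach of a Window).** *There is a constant $C_3$ such that the following hold whenever $|W|\ge N^{1/4}$.*

*(a) If $V(y)\le2R$ and $F_W(y)\ge R^2$, then $U(y)\le\log|W|+C_3R\omega$.*

*(b) If $R^2/4\le u\le\log|W|-C_3R\omega$, then some $y$ has $U(y)=u$ and $F_W(y)\ge R^2$.*

*Proof.* Write $F=F_W$. For every $f$ we have $|\sum_{n\in W}\mathcal T_Pf(x_n)|\le2B\|f\|$. Taking $f=e\psi(\cdot-y)$ for unit vectors $e$ gives
$$\Big|\nabla F(y)-\sum_{n\in W}b(x_n)\psi(x_n-y)\Big|\le CR^2.$$
By (12), $\sum_{n\in W}|x_n-y|\psi(x_n-y)\le\omega F(y)+1$. Since $b$ is Lipschitz, we obtain $|\nabla F-bF|\le C(\omega F+R^2)$. Hence
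$$|\nabla(\log F+U)|\le C\omega\qquad\text{wherever }F\ge R^2.\tag{14}$$

(a) By (14) and dissipativity, there is a radius $r_1\asymp\omega$ outside which $F$ has a strictly negative radial derivative wherever $F\ge R^2$. If $|y|\le r_1$, then $U(y)\le C\omega^2$ and the claim holds.

Otherwise move from $y$ towards the origin until radius $r_1$. Along this segment $F$ increases, so (14) continues to apply. The segment has length at most $CR$. At its inner end, $\log F+U\le\log|W|+C\omega^2$. Integrating (14) and using $\log F(y)\ge0$ proves (a).

(b) Let $y_0$ maximise $F$. Some unit cube contains at least $c|W|R^{-2d}$ of the points indexed by $W$, so $F(y_0)\ge c|W|R^{-2d}>R^2$. Since $\nabla F(y_0)=0$, (14) gives $|b(y_0)|\le C\omega$. Hence $|y_0|\le C\omega$ and $-C\le U(y_0)<u$.

Move outwards along a ray from $y_0$ until $U$ first equals $u$. This path has length at most $CR$. For as long as $F\ge R^2$ along it, (14) gives
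$$\log F\ge\log|W|-u-CR\omega\ge(C_3-C)R\omega .$$
For large $C_3$ the right side exceeds $2\log R$. By continuity, $F$ stays above $R^2$ along the whole path. $\square$

#### A.3.3 Nested windows

Let $\tau=C_4R\omega$, where $C_4\ge2C_3$ is a large constant. Put
$$m=\Big\lfloor\frac{R^2}{4\tau}\Big\rfloor,\qquad L_j=\lfloor e^{R^2-2j\tau}\rfloor,\qquad u_j=R^2-(2j-1)\tau .$$
Then $m\asymp R/\log R$, and $L_j\ge\lfloor\sqrt N\rfloor$ for $j\le m$. Starting from $W_0=\{1,\dots,N\}$, we construct intervals $W_0\supset W_1\supset\dots\supset W_m$ with $|W_j|=L_j$.

**Finding a distant point.** Apply Lemma 9(b) to the middle third of $W_{j-1}$, with $u=u_j$. By (12), there is an index $n_j$ in that third such that $z_j:=x_{n_j}$ is within $\omega$ of a point where $U=u_j$. In particular $|z_j|\asymp R$ and $|b(z_j)|\ge c_1R$ for a constant $c_1>0$. Since $|\nabla U|\le CR$ nearby, a large choice of $C_4$ ensures
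$$|U(y)-u_j|\le\tau/4\qquad\text{for }|y-z_j|\le\omega+1.\tag{15}$$

Let $W^-$ and $W^+$ consist of the $L_j$ indices immediately before and immediately after $n_j$. Both lie in $W_{j-1}$. On the ball in (15) we have $U\ge\log L_j+3\tau/4$, so Lemma 9(a) gives $F_{W^\pm}<R^2$ there. Integrating over that ball shows that each of $W^\pm$ has at most $C\omega^dR^2$ indices $n$ with $|x_n-z_j|\le\omega$.

**The effect of this point persists.** Let $e_j=b(z_j)/|b(z_j)|$ and define
$$g_j=\mathcal T_P\big(e_j\psi(\cdot-z_j)\big),\qquad G_j(n)=\sum_{i\le n}g_j(x_i).$$
Then $G_j(n_j)-G_j(n_j-1)=|b(z_j)|\ge c_1R$.

If $|x-z_j|\le\omega$, then $e_j\cdot b(x)\ge c_1R/2$. By (11), $g_j(x)$ can then be negative only if $\psi(x-z_j)\le e^{-cR}$. Hence $g_j\ge-CRe^{-cR}$ on this ball. Outside it, (12) gives $|g_j|\le CRN^{-2}$. The negative parts of $g_j(x_n)$ therefore sum to at most one over each of $W^-$ and $W^+$.

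If $G_j(n_j)\ge c_1R/2$, take $W_j=W^+$. Otherwise $G_j(n_j-1)\le-c_1R/2$, and we take $W_j=W^-$. In either case
$$|G_j(n)|\ge c_1R/2-1\qquad\text{for all }n\in W_j.$$

**Combining the test functions.** By (15), $|U(z_j)-U(z_l)|\ge\tau|j-l|$. All the $z_j$ lie in a ball on which $|\nabla U|\le CR$, so $|z_j-z_l|\ge|j-l|$. Choose $n\in W_m$ and put
$$f=\sum_{j\le m}\operatorname{sign}(G_j(n))\,e_j\psi(\cdot-z_j).$$
Lemma 8 gives
$$cmR\le\sum_{j\le m}|G_j(n)|=\sum_{i\le n}\mathcal T_Pf(x_i)\le CB\sqrt m .$$
Thus $B\ge cR\sqrt m\ge c\Lambda(N)$.

For an infinite sequence, the index attaining this maximum tends to infinity with $N$, because $\Lambda(N)\to\infty$. Since $\Lambda$ is eventually increasing, the last assertion of the theorem follows. $\square$

### A.4 Proof of Theorem 3: Approximate Greedy Selection Can Be Suboptimal

Write $s_n=\sum_{i\le n}\varphi(x_i)$. The objective in (5) equals $\frac12\|s_{n-1}+\varphi(x)\|^2$ up to an additive constant. It is continuous and coercive. At each step, choose $x_n$ satisfying (5) on the coarsest possible lattice $2^{-\ell}\mathbb Z^d$, $\ell\ge0$.

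Let $B=1+\max_{n\le N}\|s_n\|$. An exact minimiser $x^*$ at a step $n\le N$ satisfies $\|s_{n-1}+\varphi(x^*)\|\le\|s_n\|$. By (6), both $x^*$ and $x_n$ have norm at most $CB$.

By (7) and Cauchy's estimates for $b$, the Hessian of the objective is at most $CB^2$ within distance $\sqrt d$ of $x^*$. Its gradient vanishes at $x^*$. Rounding $x^*$ to a lattice of spacing $r\le1$ therefore increases the objective by at most $CB^2r^2$. The dyadic lattices are nested, so $x_1,\dots,x_N$ all lie on one lattice $r\mathbb Z^d$ with $1\le1/r\le C_\delta B$.

The points lie in a ball of radius $CB$, so some $y$ satisfies $\sum_{n\le N}\psi(x_n-y)\ge cNB^{-d}$. Let $e$ be the first coordinate vector and put
$$f(x)=e\,\sin(2\pi x^{(1)}/r)\,\psi(x-y).$$
On the lattice, $\mathcal T_Pf(x)=(2\pi/r)\psi(x-y)$. The sine shifts the Fourier transform of $\psi$ by $\pm2\pi e/r$, so (13) and the lower bound on $S$ give $\|f\|\le Ce^{C/r}$. Consequently
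$$cNB^{-d}\le\langle f,s_N\rangle\le CBe^{C_\delta B}.$$
Taking logarithms gives $B-1\ge c_\delta\log N$ for large $N$. $\square$

## B Implementational Detail

A block of length $N$ evaluates $q$ and $b$ at $|Y|\le N^{2d+1}$ points. All subsequent Hilbert space computations use the Gram matrix of $k_0$ on $Y$. We count exact arithmetic operations and treat a symmetric eigendecomposition as a standard matrix operation.

Equation (8) is a linear system. The subspaces used in Lemma 4 can be taken to be spans of the eigenvectors of $\sum_{y\in Y}\varphi(y)\otimes\varphi(y)$ with eigenvalue above $\eta^2$. Every $\varphi(y)$ is within $\eta$ of such a span. When $\eta$ is a fixed negative power of $N$, its dimension is $O(R^{3d})$, by the min-max principle and Lemma 3 with accuracy $\eta/\sqrt{|Y|}$.

Each mass transfer in Lemma 4 removes an atom, so there are $N^{O(d)}$ transfers. Lemma 5 is applied only with $\rho=CR^\gamma$, where $K\le R$. A packet can then be found by testing $3^K\le N$ signed subcollections.

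A block therefore requires $N^{O(d)}$ operations on matrices of size $N^{O(d)}$. The first $n$ points come from blocks of length at most $\max(N_0,n^2)$, so their total cost is $n^{O(d)}$.
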